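# ALGORITHMS FOR STATIONARY POINTS OF FUNCTIONS WITH ONE MOVING DIRECTION OF NONCONVEXITY

Claude

*Autonomous unpublished manuscript*

Methods for extended conic functions exploit one fixed direction, orthogonally to which the objective is easy to minimize. Here that direction may change from point to point. The objective is bounded below, its Hessian has norm at most $L$, and all Hessian eigenvalues but the smallest are at least $\mu>0$. For a fixed dimension and a fixed ratio $L/\mu$, we prove that a point with gradient norm at most $\varepsilon$ can be found with a number of evaluations polynomial in $\log(1/\varepsilon)$. If the negative curvature is at most a small absolute fraction of $\mu$, an explicit ravine method needs $O(\sqrt{L/\mu}\,\log^2(1/\varepsilon))$ evaluations in every dimension. This order is optimal for deterministic methods in high dimension when some negative curvature is allowed, $L/\mu$ is large and $\varepsilon$ is small.

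## 1. INTRODUCTION

Let $F:R_n\to R$, $n\ge2$, be twice continuously differentiable, with gradient $g$ and Hessian $G$. Suppose that the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $G(x)$ satisfy

$$\lambda_1\ge-\nu,\qquad \lambda_2\ge\mu,\qquad \lambda_n\le L\qquad\text{for all }x\in R_n, \tag{1.1}$$

where $0<\mu\le L$ and $0\le\nu\le L$. We are given these constants, a point $x_0$ and a bound $\Delta\ge F(x_0)-\inf F$. We seek an *$\varepsilon$-stationary point*, that is, a point with $|g|\le\varepsilon$ in the Euclidean norm. An *evaluation* returns $F$ and $g$ at one point. Write

$$\kappa=L/\mu,\qquad \ell=\log(2+L\Delta/\varepsilon^2).$$

The class is suggested by Lukšan's algorithm [11] for extended conic functions $\varphi(\tilde F,l)$, where $\tilde F$ is a positive definite quadratic and $l$ is linear. That algorithm identifies the gradient of $l$, minimizes on two hyperplanes orthogonal to it, and ends with one line search. A nonconvex problem in $n$ variables is thus reduced to a problem in one variable. We ask whether the cost stays close to that of a line search when there is no exact model and no fixed direction.

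An extended conic function with bounded Hessian satisfies (1.1) if $\partial\varphi/\partial\tilde F$ has a positive lower bound and the Hessian of $\varphi$ has at most one negative eigenvalue. In general, (1.1) permits many local minima and degenerate critical points, and the eigenvector of $\lambda_1$ may turn.

In one variable, $O(\ell)$ evaluations suffice [4]. For general smooth functions of two variables, deterministic methods already need order $1/\varepsilon$ evaluations ([8], following [16], [1]). In high dimension, order $1/\varepsilon^2$ is needed [3]. The known bounds for small negative curvature [2] and for a given number of nonnegative eigenvalues [6] are also powers of $1/\varepsilon$. The setting of [15] requires a uniformly nondegenerate Hessian. Following a curved valley by alternating descent with extrapolation goes back to Gelfand and Tsetlin [7], and a local analysis under fourth-order growth is given in [5]. We know of no published bound for the class (1.1) with $\nu>0$ that is smaller than a power of $1/\varepsilon$.

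**Theorem 1.1.** Under (1.1), a deterministic method finds an $\varepsilon$-stationary point with at most $C(n,\kappa)\,\ell^{\,3+n/2}$ evaluations.

**Theorem 1.2.** There is an absolute constant $\rho>0$ such that, under (1.1) with $\nu\le\rho\mu$, Algorithm 4.1 finds an $\varepsilon$-stationary point with $O(\sqrt\kappa\,\ell^2)$ evaluations. The implied constant is absolute.

**Theorem 1.3.** There are absolute constants $c,C>0$ with the following property. Let $0<\nu\le\mu$, $\kappa\ge C$ and $L\Delta/\varepsilon^2\ge(L/\nu)^C$. In a suitable dimension, every deterministic method needs at least $c\sqrt\kappa\,\ell^2$ evaluations on some function satisfying (1.1).

By the planar lower bound of [8], no polylogarithmic bound is possible when two eigenvalues may be negative. Theorem 1.1 counts evaluations only, and its method is not efficient in arithmetic. Algorithm 4.1 uses ordinary vector operations, but our constant $\rho$ is very small and has not been optimized.

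Section 2 describes the topology of the level sets. Sections 3, 4 and 5 prove the three theorems in order.

## 2. SOME PROPERTIES OF THE LEVEL SETS

We begin with a reduction used by both methods. If $\varepsilon^2\ge2L\Delta$, then $x_0$ is $\varepsilon$-stationary. Otherwise put $D=40\Delta/\varepsilon$ and add $\Delta|x-x_0|^2/D^2$ to the objective. In Sections 2–4, $F$ denotes this modified function and $L$ is doubled, so that (1.1) still holds. We have $D\ge20\varepsilon/L$ and

$$F(z)\ge F(x_0)+\Delta\,(|z-x_0|^2/D^2-1). \tag{2.1}$$

Each method stops as soon as it evaluates an $\varepsilon$-stationary point of the original function. Until then,

$$|g|>\varepsilon/2\quad\text{at every evaluated point within distance }10D\text{ of }x_0. \tag{2.2}$$

**Lemma 2.1.** Let $E\in C^2(R_n)$ tend to infinity at infinity, and let its second smallest Hessian eigenvalue be positive everywhere. Then every loop in $\{E<a\}$ is contractible in that set.

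Proof. After a small perturbation, $E$ is a smooth Morse function with the same properties, and the loop lies in a regular sublevel set contained in the original set. All critical points have index 0 or 1. By [12, §3], this sublevel set has the homotopy type of a graph, and $R_n$ is obtained from it, up to homotopy, by attaching vertices and edges. The resulting graph is contractible, so the first one is a forest. □

Let $X$ be the closed ball of radius $4D$ about $x_0$. Call $E=f-u$ *admissible* if $f$ satisfies (1.1) with $\mu=1$ and $|z|^2/4-u(z)$ is convex. Recall that $|z|^2-\operatorname{dist}(z,A)^2$ is convex for every nonempty set $A$.

**Lemma 2.2.** Let $E$ be admissible and let $p,q\in X$.

(a) Let $W=\{z\in X:E(z)<a\}$, and let a closed set $N$ meet every path in $W$ from $p$ to $q$. For any two such paths, some connected subset of $N\cap W$ meets both.

(b) Let $\pi$ be the infimum of $\max_\Gamma E$ over the paths $\Gamma$ in $X$ from $p$ to $q$. There is a point $b\in X$ such that every such path contains a point $z$ with

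$$E(z)\ge\pi+\tfrac18|z-b|^2.$$

Proof. Mollify $u$ at scale $1/j$ and add the convex function $j(|z-x_0|^2-16D^2)_+^3$ to $E$. Approximate the result, within $1/j$ and in the strong $C^2$ topology, by a smooth Morse function $E_j$ with distinct critical values and with $\lambda_2>1/4$. Then $E_j\to E$ uniformly on $X$. For every $a'$, the projection onto $X$ maps $\{E_j\le a'\}$ into $\{E\le a'+o(1)\}$ and moves its points by $o(1)$.

(a) Choose $a'<a$ such that $E<a'$ on both paths. For large $j$, Lemma 2.1 gives a homotopy between them in $\{E_j<a'\}$ with fixed endpoints. Projecting it onto $X$, we get a map of the square into $W$. The preimage of $N$ is compact and meets every path between the two sides that are mapped to $p$ and $q$. Such a set contains a continuum joining the other two sides. The image of this continuum is the required set.

(b) We first prove the assertion for $E_j$, with paths in $R_n$ and the corresponding level $\pi_j$. If $\pi_j$ is the value at an endpoint, take that endpoint as $b_j$.

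Otherwise the components of $\{E_j<\pi_j\}$ containing $p$ and $q$ are joined at a critical point $b_j$ of index one and value $\pi_j$. Hence some path from $p$ to $q$ passes once through $b_j$, along the eigenvector of the negative eigenvalue, and has $E_j<\pi_j$ elsewhere.

Put $E'=E_j-\frac18|z-b_j|^2$. On a small $(n-1)$-dimensional disc about $b_j$ orthogonal to that eigenvector, $E'$ has a strict minimum at $b_j$. So $E'\ge\pi_j+\sigma$ on the rim, for some $\sigma>0$. If a second path from $p$ to $q$ had $E'<\pi_j$ throughout, the two paths would form a loop crossing the disc exactly once. This loop would link the rim and could not be contracted in $\{E'<\pi_j+\sigma\}$, contrary to Lemma 2.1.

By the projection property, $\pi_j\to\pi$ and a subsequence of $b_j$ converges to a point $b\in X$. Passing to the limit along any fixed path proves (b). □

## 3. THE METHOD FOR A FIXED DIMENSION

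As in [10], [1] and [8], the current point is enclosed in a region whose boundary lies above it. The methods of [1] and [8] cut this region by hyperplanes, and checking a hyperplane costs a power of $1/\varepsilon$. Lemma 2.2 provides curved cuts that need fine sampling near a single point only.

Scale $F$ so that $\mu=1$, and put

$$\theta=\frac1{200\sqrt L},\qquad s_*=\frac{\theta\varepsilon}{L},\qquad J=\Big(\frac3\theta\Big)^{2n}\Big(1+\log_2\frac{8DL}{\varepsilon}\Big),\qquad \xi=\frac1{5J}.$$

Openness and boundaries are taken relative to $X$. The method keeps an open set $\Omega\subset X$, an evaluated point $x\in\Omega$, a finite set $S\subset X$ and a number $\eta\in[10^{-4}/2,\,10^{-4}]$. We always write

$$m=F(x),\qquad v(z)=\eta\,(\operatorname{dist}(z,S)^2+s_*^2).$$

Call a function *consistent* if it arises, by the modification of Section 2, from an objective satisfying our assumptions, and if it agrees with all evaluations made so far. All choices below are made by fixed rules from the data. Hence every property proved for $F$ at a given moment also holds for every function consistent at that moment.

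Whenever a point $b$ is put into $S$, we evaluate $F$ at $b$ and on a mesh in $X$ that comes within

$$\big(10^{-4}\xi\,(|z-b|^2+s_*^2)/(2L)\big)^{1/2}$$

of each $z\in X$. Treating the dyadic shells about $b$ separately shows that $C(n,\kappa)\,\ell^{\,1+n/2}$ points suffice. By Taylor's formula, every consistent $f$ then satisfies

$$|f-F|\le\xi v\quad\text{on }X. \tag{3.1}$$

**Algorithm 3.1.**

Step 1: Set $\Omega:=X$, $x:=x_0$, $r:=8D$, $S:=\{x_0\}$ and $\eta:=10^{-4}$.

Step 2: Set $s_0:=\theta r$. Add to $S$ a maximal $s_0$-separated subset of $\Omega$. For each pair of points of this subset at distance at least $r/4$, carry out Steps 3–6. Then go to Step 7.

Step 3: Let $Y$ and $Z$ be the parts of $X$ within distance $s_0$ of the two points, and let $H$ be their bisecting hyperplane. Set $N:=H$ and $s:=s_0$.

Step 4: Write $d=\operatorname{dist}(\cdot,N)$ and choose a consistent $f$. If $\Omega\cap\{d\le s\}$ is nonempty, evaluate $F$ at a point $y$ of this set where $f$ is within $\eta s^2$ of its infimum over the set. If $F(y)<m$, set $x:=y$.

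Step 5: If no path in $\Omega\cap\{f<m+v\}$ joins $Y$ to $Z$, set $\Omega:=\Omega\cap\{f<m+v\}$ and then $\eta:=(1-\xi)\eta$. The pair is finished.

Step 6: Otherwise choose such a path $\Gamma$, with endpoints $p\in Y$ and $q\in Z$. Let $b$ be given by Lemma 2.2(b) for $f-4\eta d^2$. Add $b$ to $S$, set $s:=s/2$, let $N$ be the closed ball of radius $s$ about $b$, and go to Step 4.

Step 7: Replace $\Omega$ by its component containing $x$. Set $r:=r/2$ and go to Step 2.

**Lemma 3.1.** While the algorithm runs, $\operatorname{diam}\Omega\le r$, $r>\varepsilon/L$, $\eta\ge10^{-4}/2$, and

$$F\ge m+v\quad\text{on }\partial\Omega. \tag{3.2}$$

At most $J$ pairs are treated in total.

Proof. We argue by induction. Neither $m$ nor $v$ ever increases. In Step 5, (3.1) shows that $x$ stays in $\Omega$ and that $F\ge m+(1-\xi)v$ on the new boundary. So (3.2) is preserved. The component chosen in Step 7 cannot meet both sets $Y,Z$ of any treated pair. Its diameter is therefore at most $r/4+2s_0\le r/2$.

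By (2.2), $F\le m$ on a segment from $x$ in the direction $-g(x)$ of length slightly greater than $\varepsilon/L$. This segment lies in $X$ by (2.1), and hence in $\Omega$ by (3.2). Thus $r>\varepsilon/L$. Each subset chosen in Step 2 has at most $(3/\theta)^n$ points, so there are at most $J$ pairs. Finally, $(1-\xi)^J\ge4/5$. □

**Lemma 3.2.** We always have $s\ge s_*$. After Step 6, the following holds. If a path in $X$ joins $Y$ to $Z$ and $F\le m+s_0^2$ at both its ends, then it contains a point $z$ with

$$F(z)\ge m+\tfrac1{10}|z-b|^2-\tfrac1{20}s^2. \tag{3.3}$$

Proof. Lemma 3.1 gives $s_0\ge s_*$. Consider an entry into Step 6, and assume the lemma for all earlier ones. The assertion (3.2) and the preceding instance of (3.3) hold for $f$ too, and they remain true when $m$ decreases.

On $\Omega$ we have $\operatorname{dist}(\cdot,S)\le d+s$, and therefore

$$v\le\eta(2d^2+3s^2)\quad\text{on }\Omega. \tag{3.4}$$

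Step 4 and (3.1) then give

$$f\ge m-2\eta s^2\quad\text{on }\Omega\cap\{d\le s\}. \tag{3.5}$$

Also $v\le2\eta s_0^2$ on $\Omega$, so both $f$ and $F$ are at most $m+s_0^2$ at $p$ and $q$.

Let $W=\{z\in X:f<m+v+4\eta d^2\}$. The set $N$ meets every path in $W$ from $p$ to $q$. This is clear if $N=H$. If $N$ is a ball with centre $b_0$, a point outside $N$ that satisfies the preceding instance of (3.3) has

$$f\ge m+|z-b_0|^2/20\ge m+v+4\eta d^2,$$

so it is not in $W$. In particular, $\Gamma$ meets $N$ at some point $z_0$.

*The bound on $s$.* Suppose that $s\le2s_*$, so that $s\le\varepsilon/(100L)$. A point of $S$ lies within distance $s$ of $z_0$, and (2.2) gives $|\nabla f(z_0)|\ge49Ls$. Consider the segment of length $s$ from $z_0$ in the direction $-\nabla f(z_0)$. It lies in $X$ by (2.1), because $f(z_0)<m+3\eta s^2\le F(x_0)+\Delta$. Along it, $f$ decreases at rate at least $48Ls$, while $v$ changes at rate at most $4\eta s$. By (3.2) the segment stays in $\Omega$, and its end violates (3.5). Hence $s/2\ge s_*$.

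*The level of the pass.* Suppose that a path $\Gamma'$ in $X$ from $p$ to $q$ has $f-4\eta d^2<m-2\eta s^2$ throughout. Apply Lemma 2.2(a) to $f-v-4\eta d^2$. It gives a connected subset of $N\cap W$ meeting $\Gamma$ and $\Gamma'$. On this subset $f<m+v$, so it misses $\partial\Omega$ and lies in $\Omega$. Then $\Gamma'$ meets $\Omega\cap N$, contrary to (3.5).

By the choice of $b$, every path in $X$ from $p$ to $q$ therefore contains a point with

$$f(z)\ge m-2\eta s^2+4\eta d(z)^2+\tfrac18|z-b|^2. \tag{3.6}$$

*The position of $b$.* Apply (3.6) to $\Gamma$ and use (3.4). We obtain a point $z\in\Omega$ with $2\eta d(z)^2+\frac18|z-b|^2<5\eta s^2$. Hence $\operatorname{dist}(b,N)\le3s$, and $b$ is within distance $4s$ of the old set $S$. Summing over the halved values of $s$ gives $\operatorname{dist}(b,H)\le7s_0$.

It also follows that $v\le\eta(2|z-b|^2+33s^2)$ everywhere. By (3.1), inequality (3.6) implies

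$$F(z)\ge m+(\tfrac18-2\eta)|z-b|^2-35\eta s^2,$$

which gives (3.3) with the new value $s/2$.

*Other endpoints.* Extend any path from the statement to a path from $p$ to $q$ by adding segments in $Y$ and $Z$. On these segments $F\le m+2Ls_0^2$ and $|z-b|\ge r/8-8s_0\ge r/16$. Since $3Ls_0^2<r^2/2560$, none of their points satisfies (3.3). The required point thus lies on the original path. □

Proof of Theorem 1.1. By Lemma 3.2, each pair takes at most $1+\log_2(s_0/s_*)=O(\ell)$ passes through Step 4. By Lemma 3.1, the algorithm stops, and $S$ receives at most $C(n,\kappa)\,\ell^2$ points. Each of them costs at most $C(n,\kappa)\,\ell^{\,1+n/2}$ evaluations. □

## 4. THE RAVINE METHOD

We choose a large absolute constant $K$, and then a small $\delta>0$ depending only on $K$. Put $\rho=\delta^4$, and scale $F$ so that $\mu=\delta^{-2}$ and $\nu\le\delta^2$. Until the final count, the constants in $O(\cdot)$ do not depend on $K$ or $\delta$. The function $F+\frac12\delta^2|\cdot|^2$ is convex, so

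$$F(w)\ge F(p)+g(p)^T(w-p)-\tfrac12\delta^2|w-p|^2. \tag{4.1}$$

The basic operation is an inexact proximal step, as in [2].

**Lemma 4.1.** For any $z$, $O(\sqrt L)$ evaluations produce a point $p=P(z)$ such that, with $s=|p-z|$,

$$\tfrac34s\le|g(p)|\le\tfrac54s,\qquad \tfrac12s^2\le F(w)-F(p)+4|w-z|^2\quad\text{for all }w. \tag{4.2}$$

Proof. The function $\Phi=F+\frac12|\cdot-z|^2$ is $\frac12$-strongly convex and $(L+1)$-smooth. Let $e$ be the distance from $z$ to its minimizer. In $k$ steps from $z$, the accelerated gradient method gives $\Phi-\min\Phi=O(Le^2/k^2)$ [14]. In $k$ further steps, the method of [9] turns a gap $\gamma$ into $|\nabla\Phi|^2=O(L\gamma/k^2)$. So $k=O(\sqrt L)$ yields $|\nabla\Phi(p)|\le e/8$.

Then $s\ge3e/4$, and hence $|g(p)+p-z|\le s/4$. This proves the first claim. With $t=|w-z|$, (4.1) gives

$$F(w)-F(p)\ge\tfrac34s^2-\tfrac54st-\delta^2(s^2+t^2)\ge\tfrac12s^2-4t^2.\qquad\square$$

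Call $b$ a *barrier* for $x$ if $F(x)\le F(b)-K|g(b)|^2$. By (4.1), this implies

$$|g(b)|\le|b-x|,\qquad F(z)\ge F(x)-\frac{|z-b|^2}{2K}\quad\text{for all }z. \tag{4.3}$$

The *descent* from $z$ is the sequence $q_0=z$, $q_j=P(q_{j-1})$. It ends at the first $j$ for which some $q_i$, $1\le i<j$, is a barrier for $q_j$. Write $s_j=|q_j-q_{j-1}|$.

**Lemma 4.2.** The polygon of a descent lies in $\{F\le F(z)\}$ and has length $O(K^{3/2}s_1)$. As long as (2.2) applies, the descent makes $O(K\log(2+Ks_1/\varepsilon))$ steps.

Proof. By (4.2), step $j$ lowers $F$ by at least $s_j^2/2$. Together with the convexity of $F+\frac12\delta^2|\cdot|^2$, this proves the first claim. Together with (4.1), it gives $s_j\le3s_{j-1}$.

Suppose that the descent has not ended at step $j$, and let $T_i=\sum_{i\le k\le j}s_k^2$. For $i<j$ we have $T_{i+1}\le2K|g(q_i)|^2\le4K(T_i-T_{i+1})$. Hence

$$s_i^2\le T_i\le(4K+1)\Big(1-\frac1{4K+1}\Big)^{i-1}s_1^2.$$

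Summation bounds the length. The inequality $s_i\ge\frac45|g(q_i)|$ bounds the number of steps. □

The next lemma shows that the valley is almost straight at the scale of a barrier. Its proof uses the maximum principle, which is recorded for such functions in [6, Proposition 2.4].

**Lemma 4.3.** Let $b$ be a barrier for $x$. Let $d=|p-x|>0$, $|g(p)|\le d$ and $|b-x|\le d$. Put $u=(p-x)/d$ and $t(z)=u^T(z-x)$. Let $B$ be the ball of radius $50d$ about $x$.

(a) If $z\in B$, and $F(z)\le F(x)$ or $|g(z)|\le|z-x|$, then $z$ is within $O(\delta d)$ of the line through $x$ and $p$.

(b) Let $z_1,z_2\in B$ have values at most $m\le F(x)$. If $y$ is on that line and $t(z_1)\le t(y)\le t(z_2)$, then

$$\tfrac12|P(y)-y|^2\le m-F(P(y))+O(\delta^2d^2),\qquad |P(y)-y|=O(d/\sqrt K).$$

Proof. (a) By (4.1), $F\le F(x)+O(d^2)$ at $x$, $p$ and $z$. The function

$$\Psi(w)=F(w)-F(b)-g(b)^T(w-b)+\tfrac12\delta^2|w-b|^2$$

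is convex and nonnegative. It is $O(d^2)$ at these three points, and hence on their triangle, which we may assume to be nondegenerate.

Let the inscribed disc have centre $o$ and radius $\varrho$. At every point, $\Psi-\frac\mu4|\cdot-o|^2$ has a positive second derivative in some direction of the plane of the triangle. Its maximum over the disc is therefore attained on the rim, which gives $\mu\varrho^2=O(d^2)$. So the triangle has area $O(\delta d^2)$, while its base has length $d$.

(b) Take $w\in[z_1,z_2]$ with $t(w)=t(y)$. Then $F(w)\le m+O(\delta^2d^2)$, and $|w-y|=O(\delta d)$ by (a). Now (4.2) gives the first inequality. By (4.3), $m-F(P(y))\le(|P(y)-y|^2+O(d^2))/K$, which gives the second. □

**Algorithm 4.1.** Here $d$, $u$ and $t$ are defined from the current $x$ and $p$ as in Lemma 4.3.

Step 1: Set $x:=x_0$, $r:=2D$ and $S:=\emptyset$.

Step 2: If $S\ne\emptyset$, choose $b\in S$, set $p:=b$ and go to Step 4. Otherwise run the descent from $x$. Replace $x$ by its last point, let $b$ be the barrier found, and set $p:=b$ and $r:=2r$.

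Step 3: While $d<r/10$, compute $P(y)$ for both points $y=x\pm2(p-x)$. If $|P(y)-y|\le d/2$ for one of them, set $p:=P(y)$. Otherwise set $r:=3d$.

Step 4: Set $h:=r/40$. Let $I$ consist of the integers $i$, $|i|\le80$, such that $(|i|+1)h\le|t(b')|$ for every $b'\in S$ with $i\,t(b')>0$. For $i\in I$, let $B_i$ be the ball of radius $h/10$ about $x+ihu$. Run the descent from its centre, and abandon it if an iterate leaves $B_i$.

Step 5: Let $x'$ have the least value among $x$ and the iterates $q_j$, $j\ge1$, that lie in their balls. Add the barriers of the completed descents to $S$. Set $x:=x'$ and $r:=4h$. Keep only those $b'\in S$ with $r/10\le|b'-x|\le r$, and go to Step 2.

**Lemma 4.4.** At every entry into Step 2:

(i) each $b'\in S$ is a barrier for $x$, and $r/10\le|b'-x|\le r$;

(ii) if $F(z)\le F(x)$ and $r\le|z-x|\le10r$, then $(b'-x)^T(z-x)>0$ for some $b'\in S$.

Proof. Initially this follows from (2.1). Assume it at some entry. We first show that at Step 4 the hypotheses of Lemma 4.3 hold, that $r/10\le d\le r$, and that (ii) holds with $4r$ in place of $10r$. If $S\ne\emptyset$, this follows from (4.3).

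If $S=\emptyset$, the annulus in (ii) contains no point with $F\le F(x)$. By Lemma 4.2 the descent cannot cross it. After Step 2 we therefore have $d\le r$, and no point with $F\le F(x)$ lies at a distance in $[r,4r]$ from $x$.

A successful pass of Step 3 multiplies $d$ by a factor in $[3/2,5/2]$ and preserves $|g(p)|\le d$. If a point with $F\le F(x)$ lies at a distance in $[3d,12d]$ from $x$, Lemma 4.3 shows that the pass succeeds. So after a failure the claim holds with $r=3d$.

Now consider Steps 4 and 5, with $x$, $r$ and $S$ denoting the old data. Assertion (i) for the new data holds by construction. To prove (ii), let $F(z)\le F(x')$ and $4h\le|z-x'|\le40h$. By Lemma 4.3(a), the points $z$, $x'$ and those of $S$ are within $O(\delta r)$ of the line. In particular $|t(b')|\ge3h$ on $S$. By symmetry we may assume $t(z)\ge t(x')+3h$. The set $I$ is an interval containing 0, and $x'\in B_i$ for some $i\in I$. There are three cases.

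1) Let $i=80$. Then $r\le|x'-x|\le4r$, so some $b'\in S$ has $(b'-x)^T(x'-x)>0$. Thus $0<t(b')\le40h$, contrary to $80\in I$.

2) Let $i<80$ and $i+1\notin I$. Then some $b'\in S$ has $(i+1)h\le t(b')<(i+2)h$.

3) Let $i+1\in I$. Apply Lemma 4.3(b) to $x'$, $z$ and the centre of $B_{i+1}$, with $m=F(x')$. As $K$ is large, the first iterate lies in $B_{i+1}$. Its value is therefore at least $F(x')$, and the same lemma gives $s_1=O(\delta r)$. As $K^{3/2}\delta$ is small, Lemma 4.2 shows that the whole descent stays in $B_{i+1}$. It ends with a barrier $b'\in B_{i+1}$.

In the last two cases, $t(b')-t(x')\ge0.8h$ and $|b'-x'|\le3h$. So $b'$ is kept in Step 5, and

$$(b'-x')^T(z-x')\ge2.4h^2-O(\delta rh)>0.\qquad\square$$

Proof of Theorem 1.2. We always have $|x-x_0|\le D$ and $r\le4D$. Thus (2.2) applies to the descents of Step 2 and inside all the balls $B_i$. Each cycle divides $r$ by at least 5, and at Step 4 we have $r\ge d\ge|g(b)|>\varepsilon/2$. So there are $O(\ell)$ cycles.

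A cycle contains at most 162 descents of $O(\ell)$ steps each, and $O(\ell)$ passes of Step 3. Each use of $P$ costs $O(\sqrt L)=O(\sqrt\kappa)$ evaluations, since $\delta$ is an absolute constant. □

## 5. OPTIMALITY OF THE RAVINE METHOD

We prove Theorem 1.3 by hiding each comparison of a binary search at the end of a separate tridiagonal chain. The chain is that of [14], and the resisting oracle is that of [13].

Scale the values and the variables so that $\mu=1$ and $\Delta=2$. Below, $c$ and $C$ denote suitable positive absolute constants. Let $a=c\kappa\ge1$ and, for an integer $k\ge2$, let

$$N=\lceil k\sqrt a\,\rceil,\qquad M=2^{k+2}-1.$$

Define $q\in(0,1)$ by $a(1-q)^2=3q$, so that $\log(1/q)\le\sqrt{3/a}$. Let $T$ be the tridiagonal matrix of order $N$ with diagonal $2,\dots,2,2-q$ and off-diagonal entries $-1$. Its eigenvalues lie in $[0,4]$. The vector $w$ with $w_i=q^i/a$ solves $(3I+aT)w=(1,0,\dots,0)^T$. Hence $|w|\le1/3$, and also $w_N\ge e^{-4k}/a$.

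Choose the following smooth functions, with first and second derivatives bounded by absolute constants.

- A partition of unity $\chi_0,\dots,\chi_{M+1}$ on $R$. The function $\chi_j$ is supported in $[j-1,j+1]$, except that $\chi_0$ and $\chi_{M+1}$ are supported in $(-\infty,1]$ and $[M,\infty)$.
- Functions $\psi_j,\zeta_j$ with values in $[0,1]$, supported in $(j-2,j+2)$ and $(j-3,j+3)$. They equal 1 on $[j-1,j+1]$ and $[j-2,j+2]$ respectively.
- An odd nondecreasing function $\sigma$ with $|\sigma''|\le1/2$. It is the identity on $[-1,1]$, and is concave and eventually constant on $[0,\infty)$.
- A function $\omega$ equal to 0 on $(-\infty,1/3]$ and to 1 on $[2/3,\infty)$.

The variables are $t\in R$ and $x_1,\dots,x_M\in R_{2N}$. Let $U_j$ have $N$ orthonormal columns, and put

$$y_j=U_j^Tx_j,\qquad Q_j=\tfrac12|x_j|^2-\tfrac1{16}y_j^TTy_j,\qquad \omega_j=\omega(y_{jN}/w_N),$$

with $\omega_0=\omega_{M+1}=1$. For $j^*\in\{0,\dots,M\}$, let $\alpha_j=-1$ if $j\le j^*$ and $\alpha_j=1$ otherwise. With $\eta=c\,w_N^2/M$, define

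$$\Phi=\sum_{j=1}^M\Big[(4a+\tfrac32)|x_j|^2-8a\zeta_j(t)\sigma(Q_j)-\psi_j(t)\sigma(y_{j1})+\tfrac12w_1\psi_j(t)^2\Big]+\eta t\sum_{j=0}^{M+1}\alpha_j\chi_j(t)\omega_j .$$

The objective is $F(\tau,x)=\Phi(\beta\tau,x)$, where $\beta=c\nu/\kappa$. The starting point has $t=-1$ and $x=0$.

**Lemma 5.1.** The function $F$ satisfies (1.1), and its initial gap is at most 2. If $\varepsilon\le c\nu\eta/\kappa$, every $\varepsilon$-stationary point has $t\in[j^*,j^*+1]$.

Proof. The Hessian of $Q_j$ lies between $I/2$ and $I$. So the first two terms of each bracket have an $x_j$-Hessian between $3I$ and $CaI$. The terms with $\sigma(y_{j1})$ and $\omega_j$ each change it by at most $1/2$. Thus $2I\preceq\Phi_{xx}\preceq(\kappa-1)I$.

At most six brackets depend on $t$ at any point, so $\Phi_{tt}$ and $\Phi_{tx}$ have norm at most $C\kappa$. The Hessian of $F$ is therefore within $\nu$ of $\operatorname{diag}(0,\Phi_{xx})$, which proves (1.1).

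For fixed $t$, the equation for $w$ shows that $\Phi_x=0$ at $x_j=\psi_j(t)U_jw$, and every bracket vanishes there. Hence

$$\min_x\Phi=\eta t\sum_j\alpha_j\chi_j(t)\ge-1,$$

while the initial value is $\eta\le1$. Outside $[j^*,j^*+1]$, the derivative of this minimum is $\pm\eta$. At an $\varepsilon$-stationary point, $x$ is within $\varepsilon$ of the minimizer. That derivative is then at most $\varepsilon/\beta+C\kappa\varepsilon<\eta$ in absolute value. □

Proof of Theorem 1.3. The condition of Lemma 5.1 holds when $L\Delta/\varepsilon^2\ge(\kappa/\nu)^Ce^{Ck}$. If the constant in the theorem is large enough, we can therefore take $k\ge c\ell$.

Say that an evaluation *visits* $j\in\{1,\dots,M\}$ if $|t-j|<3$. It visits at most six indices, and its answer does not involve $U_j$ or $\alpha_j$ for the others.

At the $i$-th visit to $j$, $i\le N$, choose column $i$ of $U_j$ orthogonal to the earlier columns and to the blocks $x_j$ of all visits so far, including the present one. Any columns left at the end are chosen in the same way. Then $y_{ji}=\dots=y_{jN}=0$ at the $i$-th visit. Since $T$ is tridiagonal, the answer involves only the first $i$ columns. It does not involve $\alpha_j$.

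At visit $N+1$, fix $\alpha_j$ so that at least half of the remaining values of $j^*$ stay possible. After at most $kN/6$ evaluations, at most $k$ signs have been fixed, so at least four values of $j^*$ remain. The returned value of $t$ lies in at most two of the intervals $[j^*,j^*+1]$. Choosing another remaining value makes the method fail. Finally, $kN/6\ge c\sqrt\kappa\,\ell^2$. □
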